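# Locally Optimal Density Estimation for Univariate Current Status Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the event time density at a point from current status data, for any Hölder smoothness $\beta>0$. We construct an estimator whose risk at each individual event time distribution is at most a constant times the local two-point lower bound at that distribution. The constant depends only on $\beta$. The result holds for every sample size and every distribution of the observation times, which need not be known or have a density. The same construction gives a finite sample confidence interval whose expected length is locally optimal. For $\beta=2$ a version of the estimator keeps the known normal limit at rate $n^{-2/7}$ where the density is positive. Where the density vanishes, the optimal rates range from $n^{-2/7}$ to $n^{-2/3}$, and they are attained without logarithmic loss.

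## 1 Introduction

Let $X_1,\dots,X_n$ be independent event times with distribution function $F$. Subject $i$ is inspected once, at a time $T_i$, and only $T_i$ and $\Delta_i=1_{[X_i\le T_i]}$ are recorded. The $T_i$ are either fixed, or i.i.d. with distribution $Q$ and independent of the $X_i$. We want to estimate the density $f=F'$ at a point $x$. A standard example is the age at infection in a serological survey, see Keiding (1991). In such a survey the observation times may be tied or clustered, and there may be ages at which hardly any events occur.

Van Es and Graafland (2017, Theorem 3.1) assume that $f$ is twice, and a positive density $q$ of $Q$ three times, continuously differentiable. They show that their estimator, with kernel $w$ and bandwidth $cn^{-1/7}$, is asymptotically normal at rate $n^{-2/7}$ with variance
$$
c^{-3}\,\frac{F(x)(1-F(x))}{q(x)}\int w'(s)^2ds. \tag{1.1}
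$$
Groeneboom, Jongbloed and Witte (2010) had obtained this rate and variance for two likelihood based estimators, with $f$ bounded away from zero. Local quadratic regression gives the same kind of limit, see Fan and Gijbels (1996). Efromovich (2021, 2022) obtains sharp minimax results for integrated squared error. For known $Q$, the theory of Donoho and Liu (1991) and Polyanskiy and Wu (2019) expresses the worst case risk over a convex class by a modulus of continuity. These results do not identify the accuracy attainable at a given pair $(F,Q)$.

We use the benchmark for individual functions introduced by Cai, Low and Xia (2013) and Cai and Low (2015). They attain it for the value of a monotone or convex regression function in Gaussian noise. Cator (2011) proves a related property of the monotone least squares estimator, and Kwon and Kwon (2020) treat monotone Hölder classes of smoothness at most one. Faster rates at small values of a function were found by Patschkowski and Rohde (2016) for direct observations, and by Ray and Schmidt-Hieber (2016) in white noise. Gaïffas (2005) studies regression with a degenerate design. In our problem the target is the derivative of a monotone function, the noise variance depends on that function and may vanish, and the design is arbitrary.

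We prove the following.

* One nonnegative estimator attains the local benchmark for all $n$, all $F$ in a Hölder class and all $Q$, up to a factor depending only on $\beta$. So does the expected length of an honest confidence interval (Theorems 2.1, 2.2 and 3.1).
* For $\beta=2$ this can be combined with a normal limit with variance (1.1) wherever $f(x)>0$. Of $Q$ we need only a positive derivative of its distribution function at the single point $x$ (Theorem 3.2).
* For $q$ bounded away from zero and infinity the benchmark is explicit. At zeros of $f$ it can be polynomially smaller than $n^{-2/7}$, also under the assumptions of van Es and Graafland (Theorem 4.1).

To our knowledge the first and third results are new even for uniform observation times.

Section 2 contains the benchmark and the construction for fixed observation times. Section 3 treats an unknown $Q$. Explicit rates follow in Section 4 and examples in Section 5. All proofs are in Section 6.

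## 2 Construction and results

### 2.1 The local modulus

Fix $\beta>0$ and $L>0$, and put $\alpha=\beta+1$ and $m=\lceil\beta\rceil$. Let $U$ be a closed interval containing $[x-L^{-1/\alpha},x+L^{-1/\alpha}]$. For a function $H$ with $m$ continuous derivatives on $U$, write
$$
[H]=\sup_{s\ne t\in U}\frac{|H^{(m)}(s)-H^{(m)}(t)|}{|s-t|^{\alpha-m}} .
$$
Let $\mathcal F(L')$ be the class of distribution functions $H$ on $\mathbb R$ with $[H]\le L'$. No smoothness is required outside $U$. If $f$ is twice continuously differentiable near $x$, then $F\in\mathcal F(L)$ with $\beta=2$ for suitable $U$ and $L$. Write $V_H=H(1-H)$ and $v_H=V_H(x)$.

A design is a finite measure $\mu$. For fixed times it is $\mu_n=\sum_i\delta_{T_i}$, and for random times it is $nQ$. With $0/0=0$, define
$$
D_\mu(F,\psi)=\int\frac{\psi^2}{V_F+|\psi|}\,d\mu
$$
and
$$
\omega_\mu(F)=\sup\big\{|G'(x)-f(x)|:\ G\in\mathcal F(2L),\ D_\mu(F,G-F)\le1\big\}. \tag{2.1}
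$$
The quantity $D_\mu$ plays the part of the squared Hellinger distance. Le Cam's two-point argument shows that $\omega_\mu(F)$ is a lower bound, even when the design is known.

**Theorem 2.1.** *Let $\mu=\mu_n$ for fixed times and $\mu=nQ$ for random times. Let $F\in\mathcal F(\theta L)$ with $0\le\theta<1$. There is a $G\in\mathcal F(L)$ such that every estimator $\check f$ satisfies*
$$
\max_{H\in\{F,G\}}\mathrm E_H|\check f-H'(x)|\ge\frac{1-\theta}{1000}\,\omega_\mu(F).
$$
*Every confidence interval with coverage at least $3/4$ over $\mathcal F(L)$ has expected length at least $(1-\theta)\omega_\mu(F)/1000$ under $F$.*

The difficulty is to attain this bound at all $F$ with one procedure.

The map $t\mapsto L^{1/\alpha}(t-x)$ reduces the problem to $x=0$, $L=1$ and $U\supset[-1,1]$. We use this normalization in the construction and in all proofs. The constants $c_0$, $B$ and $\kappa$ below depend only on $\beta$ and are fixed in Section 6. A number is called dyadic if it is an integer power of two.

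### 2.2 A window determined by the design

For $r>0$ let
$$
R(r)=\min_Y\int_{[-r,r]}\operatorname{dist}(t,Y)^{2\alpha}\,d\mu(t),
$$
where $Y$ runs through the nonempty sets of at most $2m+1$ points. The minimum is attained by a subset of $[-r,r]$. The function $R$ is nondecreasing and tends to zero at zero. It is right continuous, since $R(r')\le R(r)+(2r')^{2\alpha}\mu\{r<|t|\le r'\}$ for $r'>r$. For a variance level $v\in(0,1]$ put
$$
b=b(v)=\min\big(c_0v^{1/\alpha},\ \inf\{r:R(r)>v\}\big)>0 .
$$
Then
$$
b=c_0v^{1/\alpha}\qquad\text{or}\qquad R(b)\ge v. \tag{2.2}
$$
Choose $r<b$ with $b^{2\alpha}\mu\{r<|t|<b\}\le v$, take a minimizer for $R(r)$, and add the points $\pm b$. The resulting set $Y$ has at most $2m+3$ points and satisfies
$$
\int_{[-b,b]}\operatorname{dist}(t,Y)^{2\alpha}\,d\mu(t)\le2v. \tag{2.3}
$$
Divide $[-b,b]$ into cells according to the nearest point of $Y$. Let $\mathcal P_v$ be the space of functions that vanish outside $[-b,b]$ and are polynomials of degree at most $m$ on each cell. Its dimension is at most $d=(2m+3)(m+1)$, whatever the design.

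### 2.3 Four test statistics

For $H\in\mathcal F(2)$ let $\mathcal V(H)$ be the set of dyadic $v\le1$ with $v_H\le v\le40v_H$. It has at most six elements. Fix $v\in\mathcal V(H)$ and $b=b(v)$. Outside the window we use the stretches on which $H$ is nearly flat,
$$
I^+_\lambda(H)=\{t>b:H(t)-H(b)<\lambda v\},\qquad I^-_\lambda(H)=\{t<-b:H(-b)-H(t)<\lambda v\}.
$$
We also attach a scale to $H$ by
$$
\|H\|_h=\sum_{k=1}^m|H^{(k)}(0)|h^k,\qquad h(H)=\sup\{h\in(0,b]:\|H\|_h\ge Bh^\alpha\},\qquad M(H)=\|H\|_{h(H)}. \tag{2.4}
$$
Let $\lambda(H)$ be the largest dyadic number not exceeding $\kappa M(H)/v$. If $H'(0)=\dots=H^{(m)}(0)=0$, put $h(H)=M(H)=\lambda(H)=0$. The choice of $\kappa$ will ensure that $\lambda(H)\le1/100$.

Now take $\mu=\mu_n$. Write
$$
S_H(\varphi)=\sum_{i=1}^n\varphi(T_i)(\Delta_i-H(T_i)),\qquad S_H(I)=S_H(1_I),
$$
and define
$$
\begin{aligned}
Z_1(H)&=\sup_{I\ni0}\Big\{\tfrac12|S_H(I)|-\tfrac14\int_IV_H\,d\mu_n\Big\},\\
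Z_2(H,v)&=\sup_{\varphi\in\mathcal P_v,\ |\varphi|\le1}\Big\{S_H(\varphi)-v\int\varphi^2d\mu_n\Big\},\\
Z_3(H,v)&=\sup_{\lambda\le1\text{ dyadic}}\ \max_{I=I^\pm_\lambda(H)}\big\{\lambda|S_H(I)|-\lambda^2v\,\mu_n(I)\big\},\\
Z_4(H,v)&=\sup_I\Big\{\lambda(H)|S_H(I)|-\lambda(H)^2\int_IV_H\,d\mu_n\Big\}.
\end{aligned}
$$
In $Z_1$ the supremum is over intervals containing zero. In $Z_4$ it is over intervals that are disjoint from $[-b,b]$ and have $b$ or $-b$ as an endpoint. Let $Z(H)$ be the maximum of $1$ and of all these statistics, as $v$ runs through $\mathcal V(H)$.

Inverting tests based on residual sums is a familiar device, see Dümbgen (2003) and Davies, Kovac and Meise (2009). Here each candidate $H$ is tested at scales chosen by $H$ itself and by the design. This is what avoids logarithmic factors.

### 2.4 The estimator for fixed observation times

Choose $\hat F_n\in\mathcal F(L)$ with $Z(\hat F_n)\le\inf_{\mathcal F(L)}Z+1$, and put
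$$
\hat f_n=\hat F_n'(x)\ge0 .
$$
For $0<\gamma\le1/4$ let $\mathcal I_n$ be the smallest closed interval containing $\hat f_n$ and
$$
\{H'(x):H\in\mathcal F(L),\ Z(H)\le C_0\log(1/\gamma)\}.
$$

**Theorem 2.2.** *There are constants $C_0$ and $C$, depending only on $\beta$, such that for all $n$, all fixed $T_1,\dots,T_n$, all $F\in\mathcal F(L)$ and all $z\ge1$,*
$$
P_F\big(|\hat f_n-f(x)|>Cz\,\omega_{\mu_n}(F)\big)\le Ce^{-z}. \tag{2.5}
$$
*Moreover $P_F(f(x)\in\mathcal I_n)\ge1-\gamma$ and $\mathrm E_F|\mathcal I_n|\le C\log(1/\gamma)\,\omega_{\mu_n}(F)$.*

## 3 The final estimator with $Q$ unknown

### 3.1 Risk and expected length

Let the $T_i$ be i.i.d. with distribution $Q$, and use the same procedures. We choose the sets $Y$ measurably, for instance by a lexicographic rule. The bounds then hold for any selection of $\hat F_n$, with outer probabilities if that selection is not measurable. The main theorem shows that knowing $Q$ cannot improve the local benchmark by more than a constant factor.

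**Theorem 3.1.** *For all $n$, all distributions $Q$ on $\mathbb R$, all $F\in\mathcal F(L)$ and all $p\ge1$,*
$$
\big(\mathrm E|\hat f_n-f(x)|^p\big)^{1/p}\le C_{\beta,p}\,\omega_{nQ}(F). \tag{3.1}
$$
*Moreover $P(f(x)\in\mathcal I_n)\ge1-\gamma$ and $\mathrm E|\mathcal I_n|\le C_\beta\log(1/\gamma)\,\omega_{nQ}(F)$.*

Combine this with Theorem 2.1. At every $F\in\mathcal F(L/2)$, the expected length of $\mathcal I_n$ is within a factor depending only on $\beta$ and $\gamma$ of that of any interval with the same coverage over $\mathcal F(L)$. This includes intervals designed for the true pair $(F,Q)$.

### 3.2 Asymptotic normality

Let $\beta=2$. We pass to a local quadratic fit when the data show that this is safe. Fix $a>0$ and put $\ell=\ell_0+\log n$, where $\ell_0$ is a large absolute constant. Write $\hat v=v_{\hat F_n}$ and $N(h)=\#\{i:|T_i-x|<h\}$. If $\hat v>0$, let
$$
\hat h=\sup\{h>0:N(h)L^2h^6\le a\hat v\},\qquad s_i=(T_i-x)/\hat h .
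$$
With $K(s)=(1-s^2)_+$, define matrices indexed by $0\le j,l\le2$,
$$
\hat\Gamma_{jl}=\frac{L^2\hat h^6}{a\hat v}\sum_iK(s_i)s_i^{j+l},\qquad\Gamma_{jl}=\frac12\int K(s)s^{j+l}ds .
$$
Let $E$ be the event that
$$
\hat v>0,\qquad\hat\Gamma-\Gamma/2\text{ is positive semidefinite},\qquad\hat f_n\ge\ell L\hat h^2,\qquad\hat v\ge\ell L\hat h^3 .
$$
On $E$, let $f_n^\circ$ be the slope at $x$ of the quadratic fitted to the $(T_i,\Delta_i)$ by least squares with weights $K(s_i)$. Let $\tilde f_n$ be the point of $[\hat f_n-\ell L\hat h^2,\hat f_n+\ell L\hat h^2]$ nearest to $f_n^\circ$. Outside $E$ put $\tilde f_n=\hat f_n$. This final estimator is again nonnegative.

**Theorem 3.2.** *The estimator $\tilde f_n$ satisfies (2.5) and (3.1), with constants that also depend on $a$.*

*Suppose further that $F\in\mathcal F(L)$, that $f$ is twice continuously differentiable near $x$ with $f(x)>0$, and that the distribution function of $Q$ has a derivative $q(x)>0$ at $x$. Then, with $c^7=av_F/(2q(x)L^2)$,*
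$$
n^{2/7}(\tilde f_n-f(x))\xrightarrow{\mathcal D}N\Big(\frac{c^2f''(x)}{14},\ \frac{15}{7c^3}\,\frac{F(x)(1-F(x))}{q(x)}\Big).
$$

**Remark 3.3.** The variance is (1.1) for the biweight kernel. The bias involves no derivatives of $q$ and has the same form as for the smoothed maximum likelihood estimator of Groeneboom et al. (2010). The limit itself is the usual one for a local quadratic fit. The point of the theorem is that one estimator has both this limit and the bound (3.1). At zeros of $f$ we give the optimal rate but no limit law.

**Remark 3.4.** The procedures use $\beta$ and $L$. Some such knowledge is generally needed for honest intervals, see Low (1997). The constants have not been optimized, and we make no claim about efficient computation of $\hat F_n$.

## 4 Explicit rates

An alternative that raises the density at $x$ must take the extra mass from somewhere. The distance to the nearest available mass is
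$$
\rho(M)=\inf\{r>0:F(x+r)-F(x-r)\ge M\}.
$$
Define
$$
h_n=\sup\big\{h\in(0,L^{-1/\alpha}]:\ n\,\big(h+\rho(Lh^\alpha)\big)(Lh^\alpha)^2\le v_F+Lh^\alpha\big\}. \tag{4.1}
$$

**Theorem 4.1.** *Let $0<x<1$, and let $Q$ have a density $q$ on $[0,1]$ with $0<q_-\le q\le q_+$. There are $c,C,n_0>0$, depending only on $\beta,L,x,q_-,q_+$, such that*
$$
c\,Lh_n^\beta\le\omega_{nQ}(F)\le C\,Lh_n^\beta
$$
*for all $n\ge n_0$ and all $F\in\mathcal F(L)$ concentrated on $[0,1]$.*

## 5 Examples

In the setting of Theorem 4.1, say that $f$ has order $k$ at $x$ if $F(x+r)-F(x-r)\asymp r^{k+1}$ as $r\downarrow0$. Then $\rho(M)\asymp M^{1/(k+1)}$. If $f$ vanishes near $x$, then $\rho(M)\asymp1$. Solving (4.1) gives the following rates.

| $F(x)$ | Behaviour of $f$ at $x$ | Order of $\omega_{nQ}(F)$ | $\beta=2$ |
|---|---|---|---|
| in $(0,1)$ | order $k\le\beta$, including $f(x)>0$ | $n^{-\beta/(2\beta+3)}$ | $n^{-2/7}$ |
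| in $(0,1)$ | order $k\ge\beta$ | $n^{-\frac{\beta(k+1)}{(\beta+1)(2k+3)}}$ | $n^{-10/33}$ for $k=4$ |
| in $(0,1)$ | zero near $x$ | $n^{-\beta/(2\beta+2)}$ | $n^{-1/3}$ |
| $0$ or $1$ | order $k\ge\beta$ | $n^{-\frac{\beta(k+1)}{(\beta+1)(k+2)}}$ | $n^{-5/9}$ for $k=4$ |
| $0$ or $1$ | zero near $x$ | $n^{-\beta/(\beta+1)}$ | $n^{-2/3}$ |

For instance, take $f(t)=80(t-\frac12)^4$ on $[0,1]$, $x=\frac12$ and $Q$ uniform. The theorem of van Es and Graafland applies and gives a nondegenerate limit at rate $n^{-2/7}$. With $\beta=2$, $U=[0,1]$ and $L=480$, the risk of $\tilde f_n$ and the expected length of $\mathcal I_n$ are $O(n^{-10/33})$. By Theorem 2.1, no honest interval has expected length of smaller order at this $f$.

## 6 Proofs

Throughout, $x=0$ and $L=1$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\beta$, and they may change from line to line. The mirror image of an argument is obtained by replacing $H(t)$ with $1-H(-t)$.

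The integrand of $D_\mu(F,\psi)$ is increasing in $|\psi|$, and
$$
D_\mu(F,\varepsilon\psi)\le\varepsilon D_\mu(F,\psi),\qquad0\le\varepsilon\le1. \tag{6.1}
$$

### 6.1 Proof of Theorem 2.1

For $p,p+y\in[0,1]$ we have
$$
(\sqrt{p+y}-\sqrt p)^2\le\frac{y^2}{2p+y}\le\frac{2y^2}{p+|y|}.
$$
Apply this to both outcomes of $\Delta_i$. For either type of design, the Hellinger affinity between the laws of the sample under $F$ and $G$ is then at least $1-2D_\mu(F,G-F)$. Their total variation distance is therefore at most $2D_\mu(F,G-F)^{1/2}$.

Take $G_1$ admissible in (2.1) with $|G_1'(0)-f(0)|\ge\omega_\mu(F)/2$. Put $\varepsilon=(1-\theta)/100$ and $G=F+\varepsilon(G_1-F)$. Then $G\in\mathcal F(1)$ and $\delta=|G'(0)-f(0)|\ge\varepsilon\omega_\mu(F)/2$. By (6.1) the total variation distance is at most $1/5$.

The two risks of any estimator thus add up to at least $4\delta/5$. An interval with coverage $3/4$ contains both $f(0)$ and $G'(0)$ with $P_F$-probability at least $1-\frac12-\frac15=\frac3{10}$. Both claims follow. $\square$

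### 6.2 Smooth perturbations

**Lemma 6.1.** *Let $[H]\le3$ and $0<h\le1$. There are constants $B_0\ge1$, $c_*\in(0,1]$ and $c_0\in(0,10^{-3}]$, depending only on $\beta$, for which the following hold.*

*(a) For $|t|\le h$ and $1\le k\le m$,*
$$
|H(t)-H(0)|\le\|H\|_h+[H]h^\alpha,\qquad|H^{(k)}(t)|\le Ch^{-k}(\|H\|_h+h^\alpha).
$$

*(b) On any interval $J\subset U$ of length $h$, $|H^{(k)}|\le Ch^{-k}(\operatorname{osc}_JH+h^\alpha)$ for $1\le k\le m$.*

*(c) If $\|H\|_h\ge B_0h^\alpha$, then every subinterval of $[-h,h]$ of length $h/4$ contains an interval of length $c_*h$ on which $|H'|\ge c_*\|H\|_h/h$.*

*(d) If $H\in\mathcal F(2)$, $M>0$ and $v_H\le M\le1$, then $\|H\|_{M^{1/\alpha}}\le CM$, and $|H(t)-H(0)|\le M/1000$ for $|t|\le c_0M^{1/\alpha}$.*

**Proof.** If $P$ is the Taylor polynomial of $H$ of degree $m$ at $s$, then $|H^{(k)}(t)-P^{(k)}(t)|\le[H]|t-s|^{\alpha-k}$ for $0\le k\le m$. This gives (a). Together with the equivalence of norms on polynomials of degree at most $m$, it gives (b).

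For (c), expand at zero. The absolute values of the coefficients of $y\mapsto hP'(hy)/\|H\|_h$ have a sum between $1/m!$ and $1$. By compactness, the maximum modulus of this polynomial on any subinterval of $[-1,1]$ of length $1/4$ is at least $c$. Its derivative is bounded by $m$, so its modulus is at least $c/2$ on a subinterval of fixed length. The rescaled remainder is at most $3/B_0$, which is below $c/4$ for large $B_0$.

For (d), put $s=M^{1/\alpha}$. Since $\min(H(0),1-H(0))\le2M$, the oscillation of $H$ on $[-s,0]$ or on $[0,s]$ is at most $2M$. By (b), $\|H\|_s\le CM$. By (a), $|H(t)-H(0)|\le c_0(C+2)M$ for $|t|\le c_0s$. Take $c_0$ small. $\square$

By (d), for $H\in\mathcal F(2)$ and $v\in\mathcal V(H)$,
$$
v/50\le V_H\le2v\ \text{ on }[-b,b],\qquad M(H)\le\|H\|_b\le Cv. \tag{6.2}
$$
It follows that on $I^\pm_\lambda(H)$
$$
V_H\le3v\ \text{ if }\lambda\le1,\qquad V_H\ge v/100\ \text{ if }\lambda\le1/100. \tag{6.3}
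$$

Let $F\in\mathcal F(1)$ and $A\ge1$. Call $\psi$ an *$A$-perturbation* of $F$ if it is right continuous, tends to zero at $\pm\infty$, and satisfies
$$
\psi+AF\text{ is nondecreasing},\qquad[\psi]\le A,\qquad D_\mu(F,\psi)\le A .
$$
By (6.1), $F+\psi/A$ is then admissible in (2.1). Hence
$$
|\psi'(0)|\le A\,\omega_\mu(F). \tag{6.4}
$$

Call $\varphi$ *$h$-regular* if $|\varphi^{(k)}|\le Ch^{-k}$ on $U$ for $0\le k\le m$, and $[\varphi]\le Ch^{-\alpha}$. Given the first bounds, it suffices to check the last one on intervals of length $h$. Products of $h$-regular functions are $h$-regular.

We need two ways of switching a perturbation off. Fix a smooth nonincreasing $\Psi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

**Lemma 6.2.** *Let $F\in\mathcal F(1)$ and $0<h\le1$.*

*(a) If $\|F\|_h\ge B_0h^\alpha$, there is an $h$-regular $\chi$ with values in $[0,1]$, supported in $(-h,h)$ and equal to $1$ near zero, such that $f\ge c_*\|F\|_h/h$ wherever $\chi'\ne0$.*

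*(b) If $\|F\|_h+h^\alpha\le C\delta$, then $\Psi_\delta(t)=\Psi\big((F(t)-F(h))/\delta\big)$ is $h$-regular.*

**Proof.** For (a), apply Lemma 6.1(c) to $[-h/2,-h/4]$ and $[h/4,h/2]$. Let $\chi$ rise and fall smoothly on the two intervals obtained.

For (b), let $J\subset U$ be an interval of length $h$ on which $\Psi_\delta$ is not constant. It contains a point $t>h$ with $0<F(t)-F(h)<\delta$. The oscillation of $F$ on $[t-h,t]$ is at most $F(t)-F(0)\le C\delta$. By Lemma 6.1(b), $|F^{(k)}|\le C\delta h^{-k}$ at $t$ for $1\le k\le m$. Taylor's formula extends these bounds to $J$. Also $[F]\le1\le C\delta h^{-\alpha}$. The chain rule gives the required bounds on $J$. $\square$

**Lemma 6.3.** *Let $F\in\mathcal F(1)$ and $0<h\le1$. Let $J$ be one of the intervals*
$$
\begin{aligned}
J_0(h)&=(-h,h),&&\text{provided }\|F\|_h\ge B_0h^\alpha,\\
J_+(h)&=\{t\ge-h:F(t)<F(h)+h^\alpha\},&&\text{provided }F(h)+h^\alpha\le1,\\
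J_-(h)&=\{t\le h:F(t)>F(-h)-h^\alpha\},&&\text{provided }F(-h)\ge h^\alpha.
\end{aligned}
$$
*Then*
$$
h^\beta\le C\Big(1+\frac{\mu(J)h^{2\alpha}}{v_F+h^\alpha}\Big)\omega_\mu(F).
$$

**Proof.** If $\|F\|_h\ge B_0h^\alpha$, take $\psi(t)=h^\beta t\chi(t)$ with $\chi$ from Lemma 6.2(a). Then $\psi'\ge-Cf$, and $\psi$ vanishes outside $(-h,h)\subset J$.

Otherwise consider $J=J_+(h)$, the other case being its mirror image. Take $\psi(t)=h^\alpha\Lambda(t/h)\Psi_\delta(t)$ with $\delta=h^\alpha$. Here $\Lambda$ is smooth and nondecreasing, equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and has $\Lambda'(0)=1$. This $\psi$ is nondecreasing up to $h$, and beyond $h$ it is a $C$-Lipschitz function of $F$. The proviso ensures that it tends to zero at infinity.

In both cases $\psi+CF$ is nondecreasing, $[\psi]\le C$, $\psi'(0)=h^\beta$ and $|\psi|\le h^\alpha1_J$. Finally $V_F+h^\alpha\ge c(v_F+h^\alpha)$ on $J$. This follows from Lemma 6.1(d) if $h\le c_0v_F^{1/\alpha}$, and is immediate otherwise. Now apply (6.4). $\square$

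### 6.3 A localization inequality

Call $F$ and $G$ *comparable* if each of $F(0),G(0)$ is at most $20$ times the other, and the same holds for $1-F(0),1-G(0)$. Then $v_F$ and $v_G$ differ by a factor of at most $20$. If they vanish, then $F'(0)=G'(0)=0$. Otherwise $\mathcal V(F)\cap\mathcal V(G)$ is not empty.

The next proposition is the central step. It shows that three simple constraints on $G-F$ can replace the constraint $D_\mu\le1$ in (2.1).

**Proposition 6.4.** *Let $\mu$ be a finite measure, $F\in\mathcal F(1)$, $G\in\mathcal F(2)$, $u=G-F$ and $z\ge1$. Assume the following.*

*(A) $M\mu(I)\le z$ whenever $M>0$ and $I\ni0$ is an interval throughout which one of $F,G$ is at least $0.9M$ and the other at most $0.1M$. The same holds with $1-F,1-G$ in place of $F,G$.*

*If $F$ and $G$ are comparable and $v_F>0$, assume also the following for some $v\in\mathcal V(F)\cap\mathcal V(G)$.*

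*(B) $\int_{[-b,b]}u^2d\mu\le zv$.*

*(C) For $\lambda=\lambda(G)$ and either sign, if $\pm u\ge6\lambda v$ on $I=I^\pm_\lambda(F)$, then $\lambda^2v\,\mu(I)\le z$.*

*Then $|u'(0)|\le Cz\,\omega_\mu(F)$.*

**Proof.** We first fix the constants. Put
$$
c_1=c_*^2/10,\qquad\eta=c_1/4,\qquad B=B_0/\eta,\qquad\tau=2^{1/(\alpha-m)}.
$$
Choose $\kappa\le c_1/(4\tau^m)$ so small that $\lambda(H)\le1/100$ always. This is possible by (6.2).

*Step 1: $F$ and $G$ are not comparable.* Up to a mirror image, $M=\max(F(0),G(0))$ exceeds $20\min(F(0),G(0))$. Note that $M\ge\max(v_F,v_G)$, and put $h=c_0M^{1/\alpha}$. By Lemma 6.1(d), $|u'(0)|\le Ch^\beta$, and on $[-h,h]$ both functions stay within $M/1000$ of their values at zero. Also $h^\alpha\le M/1000$.

If $G(0)=M$, take $J=J_+(h)$, on which $G\ge0.9M$ and $F\le0.1M$. If $F(0)=M$, take $J=J_-(h)$, on which $F\ge0.9M$ and $G\le0.1M$. In each case the proviso of Lemma 6.3 holds. By (A),
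$$
M\mu([-h,h])\le M\mu(J)\le z. \tag{6.5}
$$
Lemma 6.3 gives $h^\beta\le Cz\,\omega_\mu(F)$, which settles this case.

From now on $F$ and $G$ are comparable and $u'(0)\ne0$, so that $v_F>0$.

*Step 2: the size of $u$ on the window.* We claim that
$$
\|u\|_b\le C\sqrt z\,b^\alpha. \tag{6.6}
$$
If $b=c_0v^{1/\alpha}$, this follows from (6.2). Otherwise $R(b)\ge v$ by (2.2).

Put $a_j=|u^{(j)}(0)|b^j$, and let $k$ maximize $4^ja_j$ over $1\le j\le m$. Then $\|u\|_b\le Ca_k$ and $\sum_{j>k}a_j\le a_k/3$. If $a_k\le18b^\alpha$ we are done. If not, Taylor's formula gives $|u^{(k)}|\ge a_kb^{-k}/2$ on $[-b,b]$. By Rolle's theorem, the zeros of $u$ and $u'$ in $[-b,b]$, together with $\pm b$, form a set $Y'$ of at most $2m+1$ points.

Let $|t|\le b$ and $y=\operatorname{dist}(t,Y')>0$. Since $|u|$ is monotone on $[t-y,t+y]$, it is at most $|u(t)|$ on one of the two halves. On that half, the $k$-th difference of $u$ with step $y/k$ has modulus at most $2^k|u(t)|$ and at least $(y/k)^ka_kb^{-k}/2$. Since $y\le b$ and $k<\alpha$, we get $|u(t)|\ge ca_k(y/b)^\alpha$. By (B),
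$$
zv\ge c\,a_k^2b^{-2\alpha}R(b)\ge c\,a_k^2b^{-2\alpha}v ,
$$
which proves (6.6).

*Step 3: a working scale.* Define $h=h(u)>0$ and $M=M(u)$ as in (2.4). The ratio $\|u\|_r/r^\alpha$ is continuous and decreasing in $r$. Together with (6.6) this gives
$$
Bh^\alpha\le M\le C\sqrt z\,h^\alpha,\qquad\text{and }M=Bh^\alpha\text{ if }h<b. \tag{6.7}
$$
On $[-h,h]$ we have $|u-u(0)|\le2M$. Let $\bar u$ differ from $u$ by a constant, with $\bar u(0)$ the point of $[-4M,4M]$ nearest to $u(0)$. On $[-h,h]$ the function $\bar u$ has the same sign as $u$, and
$$
|\bar u|\le\min(|u|,6M),\qquad\bar u'=G'-f\ge-f.
$$
By Lemma 6.1(a), $\bar u/M$ satisfies the bounds of $h$-regularity on $[-h,h]$.

We shall construct a $Cz$-perturbation $\psi$ that equals $\bar u$ near zero. By (6.4) this proves the proposition. In each case $\psi/M$ will be $h$-regular, so that $[\psi]\le C\sqrt z$ by (6.7).

*Step 4: the case $\|F\|_h\ge\eta M$.* Here $\|F\|_h\ge B_0h^\alpha$. Take $\psi=\chi\bar u$ with $\chi$ from Lemma 6.2(a). Where $\chi'\ne0$ we have $|\chi'\bar u|\le CM/h\le Cf$, so $\psi'\ge-Cf$. Since $|\psi|\le|u|1_{[-b,b]}$, (6.2) and (B) give $D_\mu(F,\psi)\le50z$.

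*Step 5: the case $\|F\|_h<\eta M$.* Now $M/2\le\|G\|_h\le2M$. We first show that the working scale is essentially the scale of $G$. We have
$$
\|G\|_{h/\tau}\ge\tau^{-m}M/2\ge B(h/\tau)^\alpha,
$$
so $h(G)\ge h/\tau$. If $h<b$ and $r>\tau h$, then $\|G\|_r\le2B(r/h)^mh^\alpha<Br^\alpha$. Hence $h(G)\le\tau h$, and this is trivial if $h=b$. Therefore $\tau^{-m}M/2\le M(G)\le2\tau^mM$. With $\lambda=\lambda(G)$ and $\delta=\lambda v$ we obtain
$$
cM\le\delta\le c_1M/2,\qquad\delta\le v/100. \tag{6.8}
$$

By Lemma 6.1(c), $G$ increases by at least $c_*^2M/2=5c_1M$ over every subinterval of $[-h,h]$ of length $h/4$. The oscillation of $F$ on $[-h,h]$ is at most $2(\eta+1/B)M\le c_1M$. Thus
$$
u(t)-u(s)\ge4c_1M\qquad\text{for }s,t\in[-h,h]\text{ with }t-s\ge h/4. \tag{6.9}
$$
We define $\psi$ on $[0,\infty)$. On $(-\infty,0]$ we use the mirror image.

Suppose first that $u(h/2)<0$. By (6.9), $\bar u<0$ on $[0,h/4]$. Let an $h$-regular $\chi$ decrease from $1$ to $0$ on $[h/8,h/4]$, and put $\psi=\chi\bar u$. Then $\chi'\bar u\ge0$, so $\psi'\ge-f$. As in Step 4, the contribution to $D_\mu(F,\psi)$ is at most $50z$.

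Suppose next that $u(h/2)\ge0$. By (6.9), $u\ge4c_1M$ on $[3h/4,h]$. Let an $h$-regular $\chi$ decrease from $1$ to $0$ on that interval, and put
$$
\psi=\chi\bar u+6M(\Psi_\delta-\chi).
$$
By Lemma 6.2(b) and (6.8), $\psi/M$ is $h$-regular. On $[0,h]$ we have $\Psi_\delta=1$ and $\psi'=\chi\bar u'+\chi'(\bar u-6M)\ge-f$. On $[h,\infty)$, $\psi=6M\Psi_\delta$ is a $C$-Lipschitz function of $F$. It tends to zero at infinity because $1-F(h)\ge v/50>\delta$. So $\psi+CF$ is nondecreasing, and it remains to bound $D_\mu(F,\psi)$.

Since $G$ is nondecreasing,
$$
u(t)\ge4c_1M-2\delta\ge3c_1M\ge6\delta\qquad\text{if }t\ge h\text{ and }F(t)-F(h)<2\delta. \tag{6.10}
$$
In particular $|\psi|\le C|u|$ on $[0,b]$. By (6.2) and (B), this interval contributes at most $Cz$.

If $\psi$ is not identically zero beyond $b$, then $F(b)-F(h)<\delta$. In that case (6.10) holds throughout $I=I^+_\lambda(F)$, and $\psi$ vanishes on $(b,\infty)\setminus I$. By (6.3), (6.8) and (C), the contribution of $(b,\infty)$ is at most
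$$
CM^2\mu(I)/v\le C\lambda^2v\,\mu(I)\le Cz .
$$
Thus $\psi$ is a $Cz$-perturbation. $\square$

We record two facts that are used to verify the hypotheses. On an interval as in (A), $u$ has constant sign and
$$
|u|\ge0.8M,\qquad V_F+V_G\le\tfrac54|u|. \tag{6.11}
$$
Next, let $F,G$ be comparable and $v\in\mathcal V(F)\cap\mathcal V(G)$. Then $|u(0)|\le40v$, so $|u|\le41v$ on $[-b,b]$ by Lemma 6.1(d). Taylor expansion at the points of $Y$ gives, on $[-b,b]$,
$$
u=p+e,\qquad p\in\mathcal P_v,\qquad|p|\le42v,\qquad|e(t)|\le3\operatorname{dist}(t,Y)^\alpha. \tag{6.12}
$$

### 6.4 Proof of Theorem 2.2

**Lemma 6.5.** *For $F\in\mathcal F(1)$ and $z\ge1$ we have $P_F(Z(F)>z)\le Ce^{-cz}$.*

**Proof.** Put $\xi_i=\Delta_i-F(T_i)$. For $|\lambda|\le1$ we have $\mathrm Ee^{\lambda\xi_i}\le\exp(\lambda^2V_F(T_i))$. Consider a family of intervals that is totally ordered by inclusion. Ville's maximal inequality for nonnegative supermartingales gives, for $0\le\lambda\le1$,
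$$
P_F\Big(\sup_I\Big\{\lambda|S_F(I)|-\lambda^2\int_IV_F\,d\mu_n\Big\}>z\Big)\le2e^{-z}. \tag{6.13}
$$
This handles $Z_4$. It also handles $Z_1$, after splitting each interval at zero.

For $Z_2$, let $\mathcal K=\{\varphi\in\mathcal P_v:|\varphi|\le1,\ v\int\varphi^2d\mu_n\le z\}$. If $Z_2(F,v)>z$, then $\sup_{\mathcal K}S_F>z$. Indeed, if the witnessing $\varphi$ has $y=v\int\varphi^2d\mu_n>z$, then $\sqrt{z/y}\,\varphi\in\mathcal K$ and $S_F(\sqrt{z/y}\,\varphi)>\sqrt{zy}>z$.

The set $\mathcal K$ is the unit ball of a norm in dimension at most $d$. It has a $\frac12$-net of at most $5^d$ elements, and $\sup_{\mathcal K}S_F$ is at most twice the maximum over the net. For each element, $S_F(\varphi)$ has terms bounded by one and variance at most $2z$, by (6.2). Bernstein's inequality gives $P_F(Z_2>z)\le5^de^{-z/18}$.

For $Z_3$, fix a sign and put $y_\lambda=\lambda^2v\,\mu_n(I^\pm_\lambda(F))$. By (6.3), $\lambda S_F(I^\pm_\lambda(F))$ has variance at most $3y_\lambda$. Its modulus exceeds $z+y_\lambda$ with probability at most $3y_\lambda$ by Chebyshev's inequality, and at most $2e^{-(z+y_\lambda)/7}$ by Bernstein's. The probability is therefore at most $\sqrt{6y_\lambda}\,e^{-(z+y_\lambda)/14}$. Since $y_{2\lambda}\ge4y_\lambda$, the sum over dyadic $\lambda$ is at most $Ce^{-z/14}$.

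A union bound over $v\in\mathcal V(F)$ completes the proof. $\square$

**Lemma 6.6.** *If $F,G\in\mathcal F(1)$ and $Z(F),Z(G)\le z$, then (A), (B) and (C) hold for $\mu=\mu_n$, with $Cz$ in place of $z$.*

**Proof.** We use the identity $\int\varphi u\,d\mu_n=S_F(\varphi)-S_G(\varphi)$.

For an interval as in (A), the bounds on $Z_1$ and (6.11) give
$$
\int_I|u|\,d\mu_n\le4z+\tfrac58\int_I|u|\,d\mu_n .
$$
Hence $M\mu_n(I)\le14z$.

For (B), let $\|\cdot\|$ be the norm of $L^2([-b,b],\mu_n)$, and take $\varphi=p/(42v)$ with $p$ from (6.12). The bounds on $Z_2$ give $\int\varphi u\,d\mu_n\le2z+2v\|\varphi\|^2$. Therefore
$$
\tfrac{40}{42}\|p\|^2\le\|p\|\,\|e\|+84zv .
$$
By (2.3), $\|e\|^2\le18v$. It follows that $\|u\|^2\le Czv$.

For (C) we may assume $\lambda>0$. Use $Z_3$ for $F$ and $Z_4$ for $G$. Since $V_G\le3v+|u|$ on $I$,
$$
\lambda\int_I|u|\,d\mu_n\le2z+4\lambda^2v\,\mu_n(I)+\lambda^2\int_I|u|\,d\mu_n .
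$$
As $|u|\ge6\lambda v$ and $\lambda\le1/100$, this gives $\lambda^2v\,\mu_n(I)\le2z$. $\square$

By Lemma 6.6 and Proposition 6.4,
$$
|G'(0)-f(0)|\le C\max(Z(F),Z(G))\,\omega_{\mu_n}(F)\qquad\text{for all }G\in\mathcal F(1).
$$
Since $Z(\hat F_n)\le2Z(F)$, we obtain
$$
|\hat f_n-f(0)|\le CZ(F)\,\omega_{\mu_n}(F),\qquad|\mathcal I_n|\le C\big(Z(F)+C_0\log(1/\gamma)\big)\omega_{\mu_n}(F). \tag{6.14}
$$
The interval covers $f(0)$ whenever $Z(F)\le C_0\log(1/\gamma)$. For $C_0$ large, all claims now follow from Lemma 6.5. $\square$

### 6.5 Proof of Theorem 3.1

Lemma 6.5 holds conditionally on the $T_i$, which gives the coverage. By (6.14) and the Cauchy–Schwarz inequality, the other claims follow from
$$
P\big(\omega_{\mu_n}(F)>Cz\,\omega_{nQ}(F)\big)\le Ce^{-cz},\qquad z\ge1. \tag{6.15}
$$
To prove (6.15), build $b$, $Y$, $\mathcal P_v$, $I^\pm_\lambda$ and $\lambda(\cdot)$ from the nonrandom measure $\mu=nQ$. For each $v\in\mathcal V(F)$, each of the following events has probability at least $1-Ce^{-cz}$. If $\mathcal V(F)$ is empty, only the part of (i) concerning zero is needed.

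*(i) Every interval $I$ with an endpoint at $0$, $b$ or $-b$ satisfies $\mu(I)\le2\mu_n(I)+2z$.*

These intervals form a bounded number of nested families. In one family, let $I_j$ be the intersection of the members with $\mu(I)\ge j$, when there are any. Then $\mu(I_j)\ge j$, and $P(\mu_n(I_j)<j/2)\le e^{-j/8}$ by Chernoff's bound. Sum over the integers $j\ge z$. Outside the union of these events, $\mu(I)\le2\mu_n(I)+z+1$.

*(ii) $\int_{[-b,b]}\operatorname{dist}(t,Y)^{2\alpha}d\mu_n\le(z+4)v$.*

After division by $v$, the left side is a sum of independent terms in $[0,1]$. Its mean is at most $2$ by (2.3), so its exponential moment is at most $e^4$.

*(iii) For a given $y\ge z$, every $\varphi\in\mathcal P_v$ with $|\varphi|\le1$ and $\int\varphi^2d\mu_n<y/4$ satisfies $\int\varphi^2d\mu<y$.*

Take a $\frac1{10}$-net of the unit ball of the norm $\max\{\sup|\varphi|,(\int\varphi^2d\mu/y)^{1/2}\}$, with at most $21^d$ elements. By Bernstein's inequality, $|\int\varphi^2d(\mu_n-\mu)|\le y/10$ on the whole net with probability at least $1-Ce^{-cy}$. On this event the $L^2(\mu_n)$ norm is at most $\sqrt{1.1y}/0.9$ on the unit ball. Hence an element of the ball with $\int\varphi^2d\mu=y$ has $L^2(\mu_n)$ norm at least
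$$
\big(\sqrt{0.71}-\sqrt{1.1}/9\big)\sqrt y>\sqrt y/2 .
$$
Scaling gives (iii).

We take $y=C'z/v$ with $C'$ large, and work on all these events. Let $G\in\mathcal F(2)$ satisfy $D_{\mu_n}(F,u)\le1$, where $u=G-F$. We check the hypotheses of Proposition 6.4 for $\mu$, with $Cz$ in place of $z$.

On an interval as in (A), the integrand of $D_{\mu_n}$ is at least $M/3$ by (6.11). Thus $M\mu_n(I)\le3$. Splitting $I$ at zero and using (i) and $0.9M\le1$, we get $M\mu(I)\le Cz$.

On an interval as in (C), the integrand is at least $\lambda^2v$ by (6.3). By (i), $\lambda^2v\,\mu(I)\le Cz$.

For (B), note that $V_F+|u|\le43v$ on $[-b,b]$, so $\int_{[-b,b]}u^2d\mu_n\le43v$. By (6.12) and (ii), $\int p^2d\mu_n\le Czv$. For $C'$ large, (iii) applies to $p/(42v)$ and gives $\int p^2d\mu\le Czv$. Together with (2.3) this gives (B).

Hence $|u'(0)|\le Cz\,\omega_{nQ}(F)$ for every such $G$, which proves (6.15). $\square$

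### 6.6 Proof of Theorem 4.1

Here the constants may depend on the quantities listed in the theorem. After normalization, $F$ and $Q$ are concentrated on a fixed bounded interval with zero in its interior. Put
$$
\Phi(h)=\frac{n\,(h+\rho(h^\alpha))\,h^{2\alpha}}{v_F+h^\alpha}.
$$
Then $\Phi(Ah)\ge A^\alpha\Phi(h)$ for $A\ge1$ and $Ah\le1$, and $\Phi(h)\to0$ as $h\downarrow0$. Also $nh_n^{2\alpha+1}\le5/4$, so $h_n\to0$ uniformly in $F$.

*Lower bound.* Let $h=h_n/2$, $r=h+\rho(h^\alpha)$ and $h'=h(2B_0+4)^{-1/\alpha}$. If $\|F\|_{h'}\ge B_0h'^\alpha$, take $J=J_0(h')$. Otherwise
$$
F(h')-F(-h')\le(2B_0+2)h'^\alpha,\qquad F(r)-F(-r)\ge(2B_0+4)h'^\alpha .
$$
Then one of $J_\pm(h')$ satisfies its proviso and lies in $[-r,r]$, and we take it as $J$. In all cases $\mu(J)\le Cnr$. Since $\Phi(h)\le1$, Lemma 6.3 gives $\omega_{nQ}(F)\ge ch_n^\beta$.

*Upper bound.* Let $h=Ah_n$ with a constant $A>1$, so that $\Phi(h)\ge A^\alpha$. Write $\rho=\rho(h^\alpha)$. Suppose that $G\in\mathcal F(2)$ and $u=G-F$ satisfy
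$$
|u'(0)|\ge\max(B_0,6/c_*^2)\,h^\beta .
$$
By Lemma 6.1(c), $[0,h]$ contains an interval of length $c_*h$ on which $|u'|\ge6h^\beta/c_*$. So $u$ changes by at least $6h^\alpha$ over this interval, and $|u|\ge h^\alpha$ on its first or last third. By Lemma 6.1(a) and (d), $V_F\le C(v_F+h^\alpha)$ there. Hence
$$
D_{nQ}(F,u)\ge c\,nh^{2\alpha+1}/(v_F+h^\alpha). \tag{6.16}
$$
If $\rho\le2h$, the right side is at least $c\Phi(h)$.

If $\rho>2h$, then $F$ oscillates by at most $h^\alpha$ on $(-\rho,\rho)$. Therefore $G(h)-G(-h)\ge5h^\alpha$, and $u(t)-u(s)\ge4h^\alpha$ for $t\in[h,\rho)$ and $s\in(-\rho,-h]$. So $|u|\ge h^\alpha$ throughout one of these two intervals. For $n\ge n_0$ each has $Q$-probability at least $c\rho$, and $V_F\le v_F+h^\alpha$ on both. Again $D_{nQ}(F,u)\ge c\Phi(h)$.

For $A$ large, such a $G$ is thus not admissible in (2.1). This gives $\omega_{nQ}(F)\le Ch_n^\beta$. $\square$

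### 6.7 Proof of Theorem 3.2

Here $\alpha=3$ and $m=2$, and constants may depend on $a$. Take $\ell_0\ge\max(2B_0,20c_0^{-3})$.

*The risk bound.* Write $\omega=\omega_{\mu_n}(F)$. By Theorem 2.2 and Lemma 6.5 it suffices to work on $E\cap\{Z(F)\le z\}$. There $|\hat f_n-f(0)|\le Cz\omega$ by (6.14). Left continuity of $N$ and the inequality $\hat\Gamma_{00}\ge1/3$ give
$$
a\hat v/3\le N(\hat h)\hat h^6\le a\hat v. \tag{6.17}
$$
If $F$ and $\hat F_n$ are not comparable, then Lemma 6.6 and (6.5) give $N(\hat h)\hat v\le Cz$, because $\hat h\le c_0\hat v^{1/3}$. With (6.17) and $\hat v\ge\ell\hat h^3$ this yields
$$
N(\hat h)\hat h^3\le Cz/\ell,\qquad\ell^2\le Cz. \tag{6.18}
$$
If they are comparable, then $N(\hat h)\hat h^6\le20av_F$. In both cases, if $f(0)\ge B_0\hat h^2$, Lemma 6.3 with $J_0(\hat h)$ gives
$$
\hat h^2\le C(1+z/\ell)\,\omega. \tag{6.19}
$$
If $f(0)<B_0\hat h^2$, then $\ell\hat h^2/2\le|\hat f_n-f(0)|\le Cz\omega$, and (6.19) holds again. Thus $|\tilde f_n-f(0)|\le C(z+\ell)\omega$. This suffices when $z\ge c'\ell$, for any fixed $c'>0$.

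Let $z<c'\ell$, with $c'$ so small that (6.18) is impossible. Then $F$ and $\hat F_n$ are comparable and $\hat h^2\le C\omega$. Moreover $\hat h$ lies in the set
$$
\mathcal H=\{h:\ av_F/60\le N(h)h^6\le20av_F,\ \ h\le c_0v_F^{1/3}\},
$$
which does not depend on the $\Delta_i$. Let $h_*\in\mathcal H$ maximize $N$, and put $N_*=N(h_*)$. Since $N$ is nondecreasing, $N_*\le1200N(\hat h)$. Also $N_*v_F\ge c$, and $V_F\le2v_F$ on $(-h_*,h_*)$.

Let $W$ be the supremum of $|S_F(I)|$ over intervals $I\subset(-h_*,h_*)$ with an endpoint at zero. Apply (6.13) with $\lambda=\min(1,(N_*v_F)^{-1/2})$. Outside an event of probability $Ce^{-z}$,
$$
W\le Cz\sqrt{N_*v_F}\le Cz\,v_F/\hat h^3 .
$$
Summation by parts gives $|\sum_iK(s_i)s_i^j\xi_i|\le CW$ for $j=0,1,2$. The fit reproduces quadratics, the Taylor remainder of $F$ is at most $\hat h^3$, and $\hat\Gamma^{-1}$ is bounded on $E$. Hence
$$
|f_n^\circ-f(0)|\le C\,\frac{\hat h^5}{v_F}\big(W+N(\hat h)\hat h^3\big)\le Cz\hat h^2\le Cz\omega .
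$$
Since $\tilde f_n$ lies between $\hat f_n$ and $f_n^\circ$, (2.5) follows. Together with (6.15) it gives (3.1).

*The limit law.* Now $F$ and $Q$ are fixed, and $v_F>0$ because $f(0)>0$. Differentiability at zero implies that, for small $h$, every subinterval of $[0,h]$ of length $c_*h/3$ has $Q$-probability at least a fixed multiple of $h$. So (6.16) remains valid. Taking $h$ to be a large multiple of $n^{-1/7}$ gives $\omega_{nQ}(F)=O(n^{-2/7})$. By Theorem 3.1, $\hat f_n-f(0)=O_P(n^{-2/7})$.

Next we show that $\hat v\to v_F$ in probability. Since $Z(F)=O_P(1)$, (6.5) shows that $F$ and $\hat F_n$ are comparable with probability tending to one. The distribution $Q$ has infinitely many support points in every neighbourhood of zero. Hence for $\mu=\mu_n$ and each fixed $r>0$, $R(r)\to\infty$ in probability. So $b(v)\to0$ in probability for each $v\in\mathcal V(F)$, and (2.2) gives $\mu_n([-b,b])b^6\ge v$ with probability tending to one. By (B), $u=\hat F_n-F$ is then $O_P(b^3)$ at some point of $[-b,b]$. By (6.6), $u(0)=O_P(b^3)=o_P(1)$.

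Put $h_0=cn^{-1/7}$, with $c$ as in the theorem, and $k_n=nq(0)h_0$. For each $s>0$ we have $N(sh_0)/(2k_n)\to s$ in probability. Since $2k_nh_0^6=av_F$, it follows that $\hat h/h_0\to1$. Likewise
$$
k_n^{-1}\sum_{|T_i|<\hat h}(T_i/h_0)^j\xrightarrow{P}\int_{-1}^1s^jds,\qquad j\ge0 .
$$
Thus $\hat\Gamma\to\Gamma$ in probability and $P(E)\to1$.

Define $W_j(h)=k_n^{-1/2}\sum_{|T_i|<h}(T_i/h_0)^j\xi_i$. By Lindeberg's theorem, $(W_j(h_0))_{0\le j\le4}$ is asymptotically centred normal with covariances $v_F\int_{-1}^1s^{j+l}ds$. Kolmogorov's inequality, applied conditionally on the $T_i$, gives
$$
\limsup_nP\Big(\sup_{|h/h_0-1|\le\varepsilon}|W_j(h)-W_j(h_0)|>\delta\Big)\le C\varepsilon/\delta^2
$$
for $0<\varepsilon<1$ and $\delta>0$. So $W_j(\hat h)-W_j(h_0)=o_P(1)$.

The quadratic Taylor remainder of $F$ is $f''(0)t^3/6+o(|t|^3)$. Further,
$$
\int s^2K=\frac4{15},\qquad\int s^4K=\frac4{35},\qquad\int s^2K^2=\frac{16}{105}.
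$$
The normal equations therefore give
$$
f_n^\circ-f(0)=\frac{h_0^2f''(0)}{14}+\frac{15}{4}\,\frac{W_1(h_0)-W_3(h_0)}{h_0\sqrt{k_n}}+o_P(n^{-2/7}),
$$
which has the stated limit. Finally $|f_n^\circ-\hat f_n|=O_P(n^{-2/7})=o_P(\ell\hat h^2)$. Hence $\tilde f_n=f_n^\circ$ with probability tending to one. $\square$
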